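\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}

\begin{document}
\title[Characterizing the prediction value]{A short proof of the
characterization of the prediction value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} Koster, Kurz, Lindner and Napel
characterized the prediction value of probabilistic TU games by linearity,
consistency, full control and the informational dummy-dictator property. We
prove their theorem by a single induction of a few lines. Subtracting a
multiple of one dictator game makes a player removable, and this is the only
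decomposition needed. The proof uses no basis of the space of games, and its
uniqueness part never computes a reduced game. It covers all finite player
sets and all distributions over coalitions, with or without full support.}

\bigskip

\section{Introduction}

\noindent Many solution concepts for cooperative games are singled out by
their behavior in small games together with a rule that links games of
different sizes. A well-known case is the characterization of the Shapley
value by \emph{consistency} and a condition on two-player games (Hart and
Mas-Colell 1989). For the Banzhaf value, the \emph{amalgamation} of two
players provides such a link (Lehrer 1988; Casajus 2012).

Koster, Kurz, Lindner and Napel (2013, 2017) obtained a result of this kind
for games in which the coalition that forms is random. Their
\emph{prediction value (PV)} records by how much the expected worth of that
coalition is higher when a given player belongs to it than when she does
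not.\footnote{For Boolean functions, this quantity is the \emph{effect} of a
voter studied by H\"aggstr\"om, Kalai and Mossel (2006).} Their main theorem
states that the PV is the only linear and consistent value which takes
prescribed values in dictator games with one or two players.

Consistency here concerns only the removal of a player whose stand-alone worth
is zero. So it need not apply to a given game at all.

\begin{example}\label{ex1}
Let two players have worths $v(1)=2$, $v(2)=3$ and $v(12)=9$. Neither of them
can be removed. But subtract $3$ from the worth of every coalition that
contains player~$2$. In the resulting game player~$2$ can be removed, and what
was subtracted is a multiple of the game in which he is a dictator.
\end{example}

The point of this paper is that the subtraction in Example~\ref{ex1} suffices
to prove uniqueness for any number of players. The original proof expands a
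game into unanimity games, solves the two-player case explicitly, tracks
coefficients through an induction, and finally passes to two-player marginal
distributions.\footnote{All comparisons and result numbers refer to the 2013
preprint. We have not seen the proof printed in the 2017 journal version, and
we know of no other proof.} We retain its idea of removing one player at a
time. The expansion, the two-player formulas and the coefficients are no
longer needed.

Section~\ref{sec:def} fixes notation. Section~\ref{sec:char} states the
axioms and gives the complete proof, which relies on no outside result. We
compare it with the original one in Section~\ref{sec:rel} and conclude in
Section~\ref{sec:concl}.

\section{Probabilistic games and the prediction value}\label{sec:def}

\noindent The definitions in this section and the next are those of Koster et
al.\ (2013). A \emph{probabilistic game} $(N,v,P)$ consists of a finite,
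non-empty player set $N\subset\mathbb N$, a function $v\colon 2^N\to\mathbb R$
with $v(\varnothing)=0$, and a probability distribution $P$ on $2^N$. An
\emph{extended value} $\varphi$ specifies a real number $\varphi_i(N,v,P)$ for
each such game and each $i\in N$. The \emph{dictator game} $u_j$ of $j\in N$
has $u_j(S)=1$ if $j\in S$ and $u_j(S)=0$ otherwise.\footnote{Braces are often
omitted, as in $v(j)$, $P(ij)$ or $S\cup j$.}

Let $P|i$ and $P|\neg i$ denote $P$ conditioned on the events $i\in S$ and
$i\notin S$, respectively. Either is taken to be identically zero if its event
has probability zero. Thus
\begin{equation}\label{eq:cond}
\mathbb E_{P|i}[v]=\frac{\sum_{S\ni i}P(S)v(S)}{\sum_{S\ni i}P(S)}
\qquad\text{and}\qquad
\mathbb E_{P|\neg i}[v]=\frac{\sum_{S\not\ni i}P(S)v(S)}{\sum_{S\not\ni i}P(S)},
\end{equation}
where here and below $0/0$ is read as $0$.

\begin{definition}
The \emph{prediction value} is the extended value $\xi$ given by
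\begin{equation}\label{eq:pv}
\xi_i(N,v,P)=\mathbb E_{P|i}[v]-\mathbb E_{P|\neg i}[v].
\end{equation}
\end{definition}

\section{Characterizing the prediction value}\label{sec:char}

\noindent We first recall the three properties that concern games of arbitrary
size.

\begin{definition}
An extended value $\varphi$ is \emph{linear} if $v\mapsto\varphi(N,v,P)$ is a
linear map for all $N$ and $P$. It is \emph{anonymous} if
$\varphi_i(N,v,P)=\varphi_{\pi(i)}(N',v',P')$ for all $i\in N$ whenever
$\pi\colon N\to N'$ is a bijection with $v'(\pi S)=v(S)$ and $P'(\pi S)=P(S)$
for all $S\subseteq N$.
\end{definition}

\begin{definition}
A player $j$ is \emph{dependent} in $v$ if $v(j)=0$. For such a player and
$|N|\ge2$, the \emph{reduced game} $(N\setminus j,v_{-j},P_{-j})$ is given by
\begin{align}
P_{-j}(S)&=P(S)+P(S\cup j),\label{eq:redP}\\
v_{-j}(S)&=\frac{P(S)v(S)+P(S\cup j)v(S\cup j)}{P(S)+P(S\cup j)}\label{eq:redv}
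\end{align}
for $S\subseteq N\setminus j$.\footnote{Since $v(\varnothing)=v(j)=0$, we have
$v_{-j}(\varnothing)=0$. So this is again a probabilistic game.} An extended
value $\varphi$ is \emph{consistent} if
\[
\varphi_i(N,v,P)=\varphi_i(N\setminus j,v_{-j},P_{-j})
\]
whenever $j$ is dependent in $v$ and $i\in N\setminus j$.
\end{definition}

The remaining two properties concern small dictator games.

\begin{definition}
An extended value $\varphi$ satisfies \emph{full control} if, for all $i$ and
$P$, the number $\varphi_i(\{i\},u_i,P)$ is $1$ when $P(i)>0$ and $0$ when
$P(i)=0$. It satisfies the \emph{informational dummy-dictator property (IDDP)}
if, for all $i\ne j$ and all $P$,
\[
\varphi_i(\{i,j\},u_j,P)=P|i(ij)-P|\neg i(j).
\]
\end{definition}

The existence part of the characterization is the following statement
(Propositions~1 and~2 of Koster et al.\ 2013). Its proof amounts to the law of
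iterated expectations.

\begin{proposition}\label{prop:exist}
The PV is linear, anonymous and consistent, and it satisfies full control and
(IDDP).
\end{proposition}

\begin{proof}
The quotients in \eqref{eq:cond} are linear in $v$ and unaffected by
relabeling the players. Inserting $u_i$ for $N=\{i\}$ gives full control, and
inserting $u_j$ for $N=\{i,j\}$ gives (IDDP).

For consistency, let $j$ be dependent and $i\ne j$. Every
$S\subseteq N\setminus j$ satisfies
\begin{equation}\label{eq:mass}
P_{-j}(S)v_{-j}(S)=P(S)v(S)+P(S\cup j)v(S\cup j),
\end{equation}
both sides being zero if $P_{-j}(S)=0$. Sum \eqref{eq:mass} and
\eqref{eq:redP} over those $S\subseteq N\setminus j$ that contain $i$. This
shows that removing $j$ changes neither the numerator nor the denominator of
$\mathbb E_{P|i}[v]$ in \eqref{eq:cond}. Summing over those that do not
contain $i$ shows the same for $\mathbb E_{P|\neg i}[v]$.
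\end{proof}

We can now prove the characterization (Theorem~1 of Koster et al.\ 2013).

\begin{theorem}\label{thm:main}
Exactly one extended value satisfies linearity, consistency, full control and
(IDDP), namely $\xi$. In particular, these four properties imply anonymity.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:exist}, $\xi$ has the four properties and is
anonymous. Let $\varphi$ also have the four properties. Then
$\delta=\varphi-\xi$ is linear and consistent. We show $\delta_i(N,v,P)=0$ for
all $v$, $P$ and $i\in N$ by induction on $|N|$.

If $N=\{i\}$, then $v=v(i)u_i$, and full control and linearity give the claim.
Otherwise choose $j\in N\setminus i$ and write
\begin{equation}\label{eq:split}
\delta_i(N,v,P)=\delta_i\bigl(N,\,v-v(j)u_j,\,P\bigr)+v(j)\,\delta_i(N,u_j,P).
\end{equation}
By consistency and the induction hypothesis, $\delta_i$ vanishes on every game
on $N$ that has a dependent player other than $i$. The first term on the right
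is therefore zero, because $j$ is dependent in $v-v(j)u_j$. If $|N|\ge3$, so is
the second, because any $k\in N\setminus ij$ is dependent in $u_j$. If
$|N|=2$, the second term is zero by (IDDP).
\end{proof}

\begin{example}[Example~\ref{ex1} revisited]
Take $P(\varnothing)=P(12)=\frac13$ and $P(1)=P(2)=\frac16$, and put
$w=v-3u_2$. Removing player~$2$ from $w$ leaves the one-player game with worth
$\frac13\cdot2+\frac23\cdot6=\frac{14}3$. By (IDDP), player~$1$ receives
$\frac23-\frac13=\frac13$ in $u_2$. The axioms thus force
$\varphi_1=\frac{14}3+3\cdot\frac13=\frac{17}3$ in $v$. This agrees with
$\xi_1=\frac{20}3-1$.
\end{example}

\begin{remark}
The induction does not use the particular numbers in full control and (IDDP).
It shows that any two linear and consistent extended values coincide if their
$i$-th components agree on $(\{i\},u_i,P)$ and $(\{i,j\},u_j,P)$ for all
$i\ne j$ and all $P$.
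\end{remark}

\section{Relation to the original proof}\label{sec:rel}

\noindent Koster et al.\ (2013) establish uniqueness in three steps. Their
Lemma~2 computes the value of the two-player unanimity game, with a case
distinction on $P$. Their Lemma~3 uses the basis of unanimity games and an
induction to express $\varphi_i(N,v,P)$ as a linear combination of the numbers
$\varphi_i(N,u_j,P)$, $j\in N$. The last step evaluates these numbers by
reducing dictator games to one or two players.

Induction on $|N|$ and the removal of a third player from a dictator game are
thus taken from their proof. Two things differ. First, the two-term split
\eqref{eq:split} replaces the basis expansion, and it also handles the
two-player case. Second, our induction hypothesis is $\varphi=\xi$ on
\emph{all} smaller games, so it never matters \emph{which} game a reduction
produces.

The second change also disposes of a difficulty with coalitions of probability
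zero. The last two of the original steps use that a dictator game reduces to a
dictator game, i.e., $(u_j)_{-k}=u_j$ for $k\neq j$. This holds if $P$ has full
support, but not in general.

\begin{example}\label{ex3}
Let $N=\{i,j,k\}$ and $P(\varnothing)=P(N)=\frac12$. Then $P_{-k}(j)=0$, so
\eqref{eq:redv} gives $(u_j)_{-k}(j)=0$, whereas $u_j(j)=1$.
\end{example}

One might hope that linearity and consistency make such a discrepancy
irrelevant. They do not, as we verify in the appendix.

\begin{lemma}\label{lem:null}
There is a linear and consistent extended value $\eta$ such that
$\eta_i(N,u_j,P)\ne\eta_i(\{i,j\},u_j,P_{-k})$ in Example~\ref{ex3}.
\end{lemma}

So the original reduction needs an additional argument when $P$ lacks full
support. The proof in Section~\ref{sec:char} needs none, and it does not depend
on Lemma~\ref{lem:null}.

\section{Concluding Remarks}\label{sec:concl}

\noindent The split \eqref{eq:split} has a geometric reading, which explains
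why the axioms have to prescribe values only for one and two players. Fix $N$,
$P$ and $i$. For each $j\ne i$, consistency determines the linear functional
$\varphi_i(N,\cdot,P)$ on the hyperplane $\{v\colon v(j)=0\}$ in terms of
smaller games. With one player there is no such hyperplane, and full control
fixes the single degree of freedom. With two players there is one, and (IDDP)
fixes the direction it leaves open. With three or more players there are at
least two distinct hyperplanes, and together they span the space of games.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:null}}

Put $\eta_a(M,v,Q)=v(b)$ if $M=\{a,b\}$ with $a\ne b$ and $Q(b)=0$. Put
$\eta_a(M,v,Q)=0$ in all other cases. This extended value is linear.

For consistency, let $c\ne a$ be dependent in $(M,v,Q)$. Then
$\eta_a(M,v,Q)=0$, because $M=\{a,c\}$ is the only case to check and
$v(c)=0$. Player~$a$ also receives zero in the reduced game. Here the only case
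to check is $M\setminus c=\{a,b\}$ with $Q_{-c}(b)=0$, and then $v_{-c}(b)=0$ by
\eqref{eq:redv}. Hence $\eta$ is consistent.

In Example~\ref{ex3} we have $\eta_i(N,u_j,P)=0$ since $|N|=3$, while
$\eta_i(\{i,j\},u_j,P_{-k})=u_j(j)=1$ since $P_{-k}(j)=0$. \qed

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Casajus, A. (2012). Amalgamating players, symmetry, and the Banzhaf value.
\emph{International Journal of Game Theory 41}(3), 497--515.

H\"aggstr\"om, O., G. Kalai, and E. Mossel (2006). A law of large numbers for
weighted majority. \emph{Advances in Applied Mathematics 37}(1), 112--123.

Hart, S. and A. Mas-Colell (1989). Potential, value, and consistency.
\emph{Econometrica 57}(3), 589--614.

Koster, M., S. Kurz, I. Lindner, and S. Napel (2013). The prediction value.
Preprint, arXiv:1311.5728.

Koster, M., S. Kurz, I. Lindner, and S. Napel (2017). The prediction value.
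\emph{Social Choice and Welfare 48}(2), 433--460.

Lehrer, E. (1988). An axiomatization of the Banzhaf value.
\emph{International Journal of Game Theory 17}(2), 89--99.

\endgroup

\end{document}
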